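# A BAYESIAN CLASSIFIER WITHOUT RESTRICTIONS ON THE SHAPE OF THE CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two classes $\Omega_0,\Omega_1$ partition the cube $[0,1]^k$, and the learning sample consists of $n$ labelled points observed with random errors. Zalessky and Lukashevich proved convergence of the maximum a posteriori estimator of $\Omega_0$ within a finite-dimensional family of sets. We maximize their likelihood over Borel sets of arbitrary shape. In an identifiable model the estimator is strongly consistent, whatever the class frequencies. If the errors smooth to order $\beta>k$ and the boundary has Hölder smoothness $\gamma\ge1$, $\gamma\ne\beta-\frac12$, then the mean measure of the misclassified set is

$$O\big(n^{-s/(2s+2\beta+k-2)}\big),\qquad s=\min(\gamma,\beta-\tfrac12),$$

and this exponent is exact. For $\gamma<\beta-\frac12$ this is the minimax rate, attained without a bandwidth, a penalty, or knowledge of $\gamma$. For $\gamma>\beta-\frac12$ the unrestricted estimator is not minimax, while the estimator restricted to smooth sets is.

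## 1. Introduction

In many classification problems the class of an object is determined by characteristics that can be measured only with an error. One then wants to recover the regions that the classes occupy before the error is added.

For direct observations, the optimal rates of estimating such regions are given in [7, 12]. Edges of indirectly observed images are studied in [1, 4], and classification with errors in variables in [10, 11]. The procedures in these works rely on a restricted family of sets, a bandwidth, or a threshold.

Zalessky and Lukashevich [17] considered the model in which the a priori measure $\mu$ of the characteristics and the law of the errors are known. They maximize a likelihood over a compact finite-dimensional family of sets. They prove that the likelihood converges uniformly in probability and that the estimator approaches the maximizers of the limit. Consistency is obtained for a modified likelihood when the class frequencies equal $\mu(\Omega_\ell)$. No rate is given.

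We show that the parametrization can be dropped altogether. Theorem 3.1 gives almost sure consistency without it and without the condition on the frequencies. The main result, Theorem 3.2, gives the rate displayed in the abstract. Theorems 3.3 and 3.4 show that the estimator adapts optimally to the unknown smoothness below the threshold $\beta-\frac12$ and fails to do so above it. We know of no earlier result on the minimax optimality of an unpenalized likelihood over all sets.

The closest earlier rate is due to Loustau and Marteau [10, Corollary 1]. They treat boundaries that are graphs of smoothness $\gamma>k-1$, and errors with independent coordinates of total order $\beta$. With a bandwidth depending on $\gamma$, their exponent under the strongest margin assumption is

$$\frac{\gamma}{\gamma+k-1+2\gamma\beta}.$$

Their model is wider, since $\mu$ need not be known. In the model of [17], Proposition 3.4 extends our rate to their errors when the error density is bounded and $\beta>k$. Our exponent is then larger for every $\gamma>1$. For instance, it is $1/5$ instead of $2/15$ when $k=\gamma=2$ and $\beta=3$.

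The proof starts from the fact that $1_B-1_{\Omega_0}$ has the same sign pattern for every set $B$. Testing this difference against a function with that pattern is a known device in the Markov moment problem [3, 9, 14] and in bang-bang control [16]. We use it at all scales to show that, near the truth, the family of all sets has the effective dimension of a family of hypersurfaces. A different kind of adaptation of unpenalized likelihood, to finitely supported mixing laws, is studied in [5, 18].

## 2. Description of the classifier

Let $\Omega=[0,1]^k$, $k\ge2$. Let $\mu$ be a known probability measure on $\Omega$, and let $f(x,y)$ be a known measurable function that is a probability density in $x\in\mathbb R^k$ for each $y\in\Omega$. For a finite signed measure $\nu$ on $\Omega$ and a Borel set $B\subset\Omega$ put

$$K\nu(x)=\int f(x,y)\,\nu(dy),\qquad B_0=B,\quad B_1=\Omega\setminus B,\qquad \mu_B=\frac{1_B\,\mu}{\mu(B)}.$$

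Fix $0<\kappa<\frac12$ and let $\Upsilon$ be the family of **all** Borel sets with $\kappa\le\mu(B)\le1-\kappa$. The same bound on the masses is imposed in [17].

The true class $\Omega_0\in\Upsilon$ is also denoted by $A$. The learning sample consists of independent pairs $(X_j,\Xi_j)$, $j\le n$. Here $\mathsf P(\Xi_j=\ell)=p_\ell>0$, and given $\Xi_j=\ell$ the vector $X_j$ has density $g_\ell=K\mu_{A_\ell}$, $\ell=0,1$. The likelihood function is

$$L_n(B)=\frac1n\sum_{j=1}^n\ln K\mu_{B_{\Xi_j}}(X_j).$$

This is formula (2) of [17] with equally favorable admissible sets, as in the consistency result there. Given an admissible family $\mathcal A\subset\Upsilon$ containing $A$, the classifier is any measurable $\widehat\Omega_n\in\mathcal A$ with

$$L_n(\widehat\Omega_n)\ge\sup_{B\in\mathcal A}L_n(B)-1/n. \tag{1}$$

We call it *unrestricted* if $\mathcal A=\Upsilon$.

*Remark 2.1.* The functionals of $B$ used below are continuous in the separable pseudometric $\mu(B\Delta B')$. Hence suprema may be taken over countable families, and a measurable solution of (1) exists.

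Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and let $\|\nu\|$ be the norm of the Sobolev space $H^{-\beta}(\mathbb R^k)$:

$$\|\nu\|^2=(2\pi)^{-k}\int|\hat\nu(\omega)|^2\langle\omega\rangle^{-2\beta}d\omega,\qquad \beta>k .$$

Each statement will specify which of the following conditions it uses:

a) $c_1e^{-|x|^b}\le f(x,y)\le c_2$ and $\mathsf E|X_1|^b<\infty$ for some $b,c_1,c_2>0$;

b) $\mu$ has a Lebesgue density bounded by $M$;

c) $M^{-1}q(x)\le f(x,y)\le Mq(x)$ for a probability density $q>0$;

d) $M^{-1}\|\nu\|^2\le\int (K\nu)^2q^{-1}dx\le M\|\nu\|^2$ for all finite signed measures $\nu$ on $\Omega$;

e) the density of $\mu$ is at least $M^{-1}$ on $\Omega$.

Condition a) is taken from [17]. Condition d) says that the error smooths to order $\beta$. It does not require the error to be additive.

**Example 2.1.** Let $f(x,y)=G(x-y)$ with $\hat G=\langle\omega\rangle^{-\beta}$. For $\beta=k+1$ this is the density $\mathrm{const}\cdot e^{-|x|}$. The Bessel kernel $G$ is comparable to $(1+|x|)^{(\beta-k-1)/2}e^{-|x|}$, and each of its derivatives is $O(G)$ for $|x|\ge1$. So c) holds with $q=G$. Plancherel's identity gives the lower bound in d), and also the upper bound for the integral over a fixed ball. Outside a large ball,

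$$|K\nu(x)|\le\|\nu\|\,\|\chi\, G(x-\cdot)\|_{H^\beta}\le C\|\nu\|G(x),$$

where $\chi$ is a smooth cutoff equal to 1 on $\Omega$. Thus d) holds.

For $\gamma\ge1$ let $C^\gamma$ consist of the functions on $\mathbb R^k$ with bounded derivatives up to order $\lceil\gamma\rceil-1$, the highest being Hölder with exponent $\gamma-\lceil\gamma\rceil+1$. Fix $\Lambda>0$. The class $\mathcal S_\gamma$ consists of the sets $\Omega\cap\{\varphi>0\}\in\Upsilon$ such that $\|\varphi\|_{C^\gamma}\le\Lambda$ and

$$\operatorname{mes}\big(Q\cap\{|\varphi|\le t\}\big)\le\Lambda\,t\,r_Q^{k-1},\qquad t>0, \tag{2}$$

for every axis-parallel cube $Q$ of side $r_Q\le1$. The subclass $\mathcal S_\gamma^\circ$ requires in addition that the zeros of $\varphi$ lie in $\Omega$ at distance at least $1/\Lambda$ from $\partial\Omega$.

*Remark 2.2.* For a suitable $\Lambda$, this covers domains with a $C^\gamma$ boundary and subgraphs of $C^\gamma$ functions. For $\gamma=1$ it covers convex bodies, with $\varphi$ the truncated signed distance. If $\gamma>1$, shrinking $Q$ to a zero of $\varphi$ in (2) shows that $|\nabla\varphi|\ge1/(\Lambda\sqrt k)$ at that zero.

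Below, $c$ and $C$ are positive constants that do not depend on $n$, on the scale $h$, or on the sets considered. The symbol $\asymp$ denotes a two-sided bound with such constants.

## 3. Properties of the classifier

We begin with consistency, which follows from the classical compactness argument once the weak topology is used. Let $\mathcal U$ be the weak closure of $\{1_B:B\in\mathcal A\}$ in $L^2(\mu)$.

**Theorem 3.1.** *Under a), $\sup_{B\in\mathcal A}|L_n(B)-\mathsf EL_n(B)|\to0$ almost surely. Suppose also that $g_0\ne g_1$ and that $u=1_A$ is the only solution of $K(u\mu)=K(1_A\mu)$ in $\mathcal U$. Then $\mu(\widehat\Omega_n\Delta\Omega_0)\to0$ almost surely.*

*Proof.* The set $\mathcal U$ is compact and metrizable. Extend $L_n$ to $\mathcal U$ by using the normalized measures $u\mu$ and $(1-u)\mu$. Each summand is continuous in $u$ and bounded in absolute value by $C+|X_j|^b$. A pointwise continuous family indexed by a compact metric space and having an integrable envelope obeys the uniform strong law of large numbers [15, Example 19.8]. This proves the first claim.

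Almost surely, therefore, every weak limit point $u$ of $1_{\widehat\Omega_n}$ maximizes $\mathsf EL_n$. Put $t=\int u\,d\mu$. Jensen's inequality gives $K(u\mu)=tg_0$ and $K((1-u)\mu)=(1-t)g_1$. Their sum is $K\mu=\mu(A_0)g_0+\mu(A_1)g_1$, so $t=\mu(A)$ and $u=1_A$. Finally,

$$\mu(\widehat\Omega_n\Delta A)=\int(1-2\cdot1_A)(1_{\widehat\Omega_n}-1_A)\,d\mu\to0.\qquad\square$$

*Remark 3.1.* For the families of [17], $\mathcal U$ is the family itself. For additive errors, Gaussian ones included, both identifiability conditions hold even with $\mathcal A=\Upsilon$. Indeed, $K$ is then injective, because $\hat\nu$ is entire and a characteristic function does not vanish near zero.

To obtain rates we need two tools. Fix an integer $m>\max(\beta,\gamma)$.

The first tool is an orthonormal basis $\{\psi_\lambda\}$ of compactly supported $C^m$ wavelets with $m$ vanishing moments [13]. Let $|\lambda|=j\ge0$ denote the level; the scaling functions are included in level 0. We use the following standard properties.

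- The function $\psi_\lambda$ is bounded by $C2^{jk/2}$ and supported in a cube $U_\lambda$ of side $C2^{-j}$. The cubes of one level have bounded overlap.
- We have $\|F\|_{H^{\pm\beta}}^2\asymp\sum2^{\pm2\beta|\lambda|}F_\lambda^2$, where $F_\lambda$ are the coefficients of $F$.
- If $\|\varphi\|_{C^\gamma}\le\Lambda$, then $|\varphi_\lambda|\le C2^{-j(\gamma+k/2)}$ and the expansion of $\varphi$ converges uniformly.

For the second tool, call $\chi_Q$ a *bump* for a dyadic cube $Q\subset\Omega$ if it is supported within distance $Cr_Q$ of $Q$ and its derivatives of each order $i\le m$ are bounded by $Cr_Q^{-i}$. For any bumps attached to distinct cubes,

$$\sum_Q r_Q^{2\beta-k}\Big(\int\chi_Q\,d\nu\Big)^2\le C\|\nu\|^2. \tag{3}$$

To see this, let $F=\sum t_Q\chi_Q$ be a finite sum, and let $F_j$ be its part with $r_Q=2^{-j}$. Put $w_j=2^{2j\beta}(1+2^{-2jm}\langle\omega\rangle^{2m})$. Bounded overlap gives

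$$\int w_j|\hat F_j|^2d\omega\le C2^{j(2\beta-k)}\sum_{r_Q=2^{-j}}t_Q^2 .$$

Since $\sum_jw_j^{-1}\le C\langle\omega\rangle^{-2\beta}$, the Cauchy–Schwarz inequality yields $\|F\|_{H^\beta}^2\le C\sum r_Q^{k-2\beta}t_Q^2$. Inequality (3) follows by duality.

Now let $A=\Omega\cap\{\varphi>0\}\in\mathcal S_\gamma$ and $h=2^{-J}\le1$. Starting from $\Omega$, split a dyadic cube $Q$ into its $2^k$ children whenever $r_Q>h$ and the concentric cube $3Q$ contains a zero of $\varphi$. The remaining cubes form a partition $\mathcal W_h$. Call $Q\in\mathcal W_h$ *pure* if $3Q$ contains no zero, and *mixed* otherwise. Mixed cubes have side $h$.

Because $\varphi$ is Lipschitz, (2) shows that at most $C2^{j(k-1)}$ cubes of side $2^{-j}$ are split. As $k\ge2$, the total number of split cubes and the size of $\mathcal W_h$ are at most $Ch^{1-k}$. Put

$$a_Q(v)=r_Q^{\beta-k/2}|v|(Q),\qquad \delta(h)=h^{s+\beta-1/2},$$

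$$v_B=(1_B-1_A)\mu,\qquad v_{B,\ell}=\mu_{B_\ell}-\mu_{A_\ell}.$$

The next result is the main estimate. It applies to $v=v_B$ for every Borel set $B$.

**Proposition 3.1.** *Assume b), and let $\gamma\ne\beta-\frac12$, $s=\min(\gamma,\beta-\frac12)$. Suppose that $|v|\le\mu/\kappa$, $v\le0$ on $A_0$, and $v\ge0$ on $A_1$. Then*

$$\sum_{Q\ \mathrm{pure}}a_Q(v)^2\le C\|v\|^2,\qquad \sum_{Q\ \mathrm{mixed}}a_Q(v)^2\le C\big(\|v\|^2+\delta(h)^2\big), \tag{4}$$

$$|v|(\Omega)\le Ch^s\big(1+\|v\|/\delta(h)\big). \tag{5}$$

*Proof.* If $Q$ is pure, $v$ has one sign on $3Q$. Take a nonnegative bump supported in $3Q$ and equal to 1 on $Q$. Then $|v|(Q)\le|\int\chi_Q\,dv|$, and (3) gives the first inequality in (4).

For the second, fix a large constant $D$ and let $F=\sum\varphi_\lambda\psi_\lambda$, where the sum is over those $\lambda$ for which

$$|\lambda|\le J\quad\text{and}\quad U_\lambda\cap\Omega\cap\{|\varphi|\le D2^{-|\lambda|}\}\ne\varnothing .$$

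By (2) and the Lipschitz property, at most $C_D2^{j(k-1)}$ indices of level $j$ are retained. Hence

$$\|F\|_{H^\beta}^2\le C_D\sum_{j\le J}2^{2j(\beta-1/2-\gamma)}\le C_D\,h^{2(s-\beta+1/2)}. \tag{6}$$

If an omitted term of level $j\le J$ does not vanish at $y\in\Omega$, then $|\varphi(y)|>D2^{-j}$. Since $\gamma\ge1$, for $D$ large enough

$$|\varphi(y)-F(y)|\le C_1h^\gamma+C\sum_{j:\ D2^{-j}<|\varphi(y)|}2^{-j\gamma}\le C_1h^\gamma+\tfrac12|\varphi(y)| .$$

Consequently, on $\Omega$,

$$F\operatorname{sgn}\varphi\ge\tfrac14|\varphi|-C_1h^\gamma\,1_{\{|\varphi|\le4C_1h^\gamma\}} .$$

The sign condition gives $\int F\operatorname{sgn}\varphi\,d|v|=-\int F\,dv\le\|F\|_{H^\beta}\|v\|$. Together with (2) and (6), this implies

$$\int|\varphi|\,d|v|\le C\big(h^{2s}+h^{s-\beta+1/2}\|v\|\big). \tag{7}$$

For a mixed cube, (2) gives $|v|(Q)\le Cth^{k-1}+t^{-1}\int_Q|\varphi|\,d|v|$ for all $t>0$. Minimizing over $t$, we get $|v|(Q)^2\le Ch^{k-1}\int_Q|\varphi|\,d|v|$. So by (7),

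$$\sum_{Q\ \mathrm{mixed}}a_Q(v)^2\le Ch^{2\beta-1}\int|\varphi|\,d|v|\le C\big(\delta(h)^2+\delta(h)\|v\|\big).$$

This proves (4). Finally, $|v|(\Omega)\le h^{k/2-\beta}\sum_Qa_Q(v)$, and the sum has at most $Ch^{1-k}$ terms. Thus (5) follows from (4) by the Cauchy–Schwarz inequality. $\square$

We record a consequence. Applying (5) with $\gamma=1$ and a small fixed $h$ to $v=\mu_{A_1}-\mu_{A_0}$ gives $\|\mu_{A_1}-\mu_{A_0}\|\ge c$. For $B\in\Upsilon$ we have

$$\mu(B_0)\,v_{B,0}=v_B-v_B(\Omega)\mu_{A_0},\qquad \mu(B_1)\,v_{B,1}=-v_B+v_B(\Omega)\mu_{A_1}. \tag{8}$$

Adding these identities shows that $|v_B(\Omega)|\le C(\|v_{B,0}\|+\|v_{B,1}\|)$. Also $|v_B(\Omega)|\le C\|v_B\|$ and $\|\mu_{A_\ell}\|\le C$. Therefore

$$\|v_{B,0}\|+\|v_{B,1}\|\asymp\|v_B\|. \tag{9}$$

If the competing set is smooth too, the threshold $\beta-\frac12$ disappears.

**Proposition 3.2.** *Assume b) and e). Let $\gamma>1$, $A\in\mathcal S^\circ_\gamma$, and $B\in\mathcal S_\gamma$. Then (4) and (5) hold for $v=v_B$ with $s=\gamma$.*

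*Proof.* Only mixed cubes and small $h$ need attention. By (3), it suffices to find for each mixed $Q$ a bump such that

$$|v_B|(Q)\le C\Big|\int\chi_Q\,dv_B\Big|+Ch^{k-1+\gamma}. \tag{10}$$

Choose orthogonal coordinates $u=(u',u_k)$ with origin at a zero of $\varphi$ in $3Q$, unit of length $2\sqrt k\,h$, and last axis $e_k$ along $-\nabla\varphi$. Then $Q$ lies in the unit ball, and the cylinder $Z=\{|u'|<2,\ |u_k|<2\}$ lies in $\Omega$. By Remark 2.2, $A\cap Z=\{u_k<b_A(u')\}$, where $b_A=o(1)$ uniformly as $h\to0$.

Suppose first that $(A\setminus B)\cap Z$ or $(B\setminus A)\cap Z$ contains a ball of radius $1/100$. A bump supported in that ball satisfies $|\int\chi_Q\,dv_B|\ge ch^k$, and (10) follows.

Otherwise, the balls of radius $1/100$ about $-e_k/50$ and $e_k/50$ meet $B$ and its complement, respectively. So the function defining $B$ has a zero $u^*$ with $|u^*|\le3/100$. After normalization, this function equals $-e\cdot(u-u^*)+o(1)$ in $C^1(Z)$, for some unit vector $e$. If $|e-e_k|\ge1/10$, the ball of radius $1/100$ about $(e-e_k)/|e-e_k|$ lies in $A\setminus B$, which was excluded. Hence $|e-e_k|<1/10$, and $B\cap Z=\{u_k<b_B(u')\}$ with $|b_B|<1$.

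By the implicit function theorem, both graphs have bounded $C^\gamma$ norms before rescaling. Thus $b_B-b_A=\pi+O(h^{\gamma-1})$ for a polynomial $\pi$ of degree less than $\gamma$. With $\pi^*=\sup_{|u'|<2}|\pi|$, we have $|v_B|(Q)\le Ch^k(\pi^*+h^{\gamma-1})$.

Let $\vartheta\ge0$ be smooth, equal to 1 on $[0,1]$, and zero beyond $3/2$. Put $\chi_Q=\vartheta(|u'|)\vartheta(|u_k|)\pi(u')/\pi^*$, or $\chi_Q=0$ if $\pi=0$. Integrate first in $u_k$, and use b), e), and the equivalence of norms on polynomials of bounded degree. This gives $\int\chi_Q\,dv_B\ge ch^k\pi^*-Ch^{k-1+\gamma}$, which proves (10). $\square$

Next we bound random linear functionals uniformly over all sets.

**Proposition 3.3.** *Assume b). Let $W_0(\nu),W_1(\nu)$ be random variables depending linearly on a signed measure $\nu$ on $\Omega$, with $\mathsf EW_\ell(\nu)^2\le C\|\nu\|^2/n$. There are nonnegative random variables $Y$ and $Y_Q$, $Q\in\mathcal W_h$, with $\mathsf EY^2\le Ch^{1-k}$ and $\mathsf EY_Q^2\le C$, such that for every $B\in\Upsilon$, almost surely,*

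$$\sqrt n\,\big|W_0(v_{B,0})+W_1(v_{B,1})\big|\le\|v_B\|\,Y+\sum_{Q\in\mathcal W_h}a_Q(v_B)\,Y_Q . \tag{11}$$

*Proof.* By (8), $|W_\ell(v_{B,\ell})|\le C|W_\ell(v_B)|+C\|v_B\|\,|W_\ell(\mu_{A_\ell})|$. The last term is absorbed into $Y$.

Extend $W_\ell$ to a bounded operator from $H^{-\beta}$ to $L^2(\mathsf P)$: by continuity on the closure of the measures on $\Omega$, and by zero on its orthogonal complement. For $v=v_B$ we then have

$$|W_\ell(v)|\le\sum_\lambda|v_\lambda|\,|W_\ell(\psi_\lambda)|\ \text{ a.s.},\qquad \mathsf EW_\ell(\psi_\lambda)^2\le C2^{-2\beta|\lambda|}/n .$$

Call $\lambda$ *coarse* if $U_\lambda$ meets a split cube of side $2^{-|\lambda|}$. There are at most $Ch^{1-k}$ coarse indices. Their contribution is at most

$$C\|v\|\Big(\sum_{\lambda\ \mathrm{coarse}}2^{2\beta|\lambda|}W_\ell(\psi_\lambda)^2\Big)^{1/2},$$

which is also absorbed into $Y$.

If $\lambda$ is not coarse and $U_\lambda$ meets $Q\in\mathcal W_h$, then $2^{-|\lambda|}\le r_Q$, since otherwise $U_\lambda$ would meet a split ancestor of $Q$ of side $2^{-|\lambda|}$. For these indices use $|v_\lambda|\le\sum_Q\int_Q|\psi_\lambda|\,d|v|$ and the bounded overlap within each level. This gives (11) with

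$$Y_Q=C\sqrt n\,r_Q^{k/2-\beta}\sum_{j:\ 2^{-j}\le r_Q}2^{jk/2}\Big(\sum_{\ell=0,1}\ \sum_{|\lambda|=j,\ U_\lambda\cap Q\ne\varnothing}W_\ell(\psi_\lambda)^2\Big)^{1/2}. \tag{12}$$

The inner sum has at most $C(2^jr_Q)^k$ terms. So the contribution of level $j$ to $Y_Q$ has $L^2(\mathsf P)$ norm at most $C(2^jr_Q)^{k-\beta}$. These norms have a bounded sum because $\beta>k$. $\square$

In our applications both sides of (11) are continuous in $B$. By Remark 2.1, (11) then holds almost surely for all $B$ at once. We can now prove the main result.

**Theorem 3.2.** *Assume b), c), and d).*

(i) *Let $\gamma\ge1$, $\gamma\ne\beta-\frac12$, and $s=\min(\gamma,\beta-\frac12)$. For every $\Omega_0\in\mathcal S_\gamma$ and every admissible family containing $\Omega_0$, in particular for the unrestricted classifier,*

$$\mathsf E\,\mu(\widehat\Omega_n\Delta\Omega_0)\le C\,n^{-s/(2s+2\beta+k-2)}. \tag{13}$$

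(ii) *Let e) hold as well, and let $\gamma>1$. If $\Omega_0\in\mathcal S_\gamma^\circ$ and $\Omega_0\in\mathcal A\subset\mathcal S_\gamma$, then (13) holds with $s=\gamma$.*

*The constant depends only on $k,\beta,\gamma,M,\Lambda,\kappa$, and $p_0$.*

*Proof.* In both cases (4) and (5) are available for all $v_B$, $B\in\mathcal A$. Choose a dyadic $h$ and put $\delta=\delta(h)$, so that

$$h\asymp n^{-1/(2s+2\beta+k-2)},\qquad \delta^2\asymp h^{1-k}/n. \tag{14}$$

Let $P$ be the law of $(X_1,\Xi_1)$ and $P_n$ the empirical measure. Put $R_B(x,\ell)=Kv_{B,\ell}(x)/g_\ell(x)$. Then

$$L_n(B)-L_n(A)=P_n\ln(1+R_B).$$

We have $PR_B=0$. Conditions c), d) and relation (9) give $M^{-2}\le1+R_B\le M^2$ and $PR_B^2\asymp\|v_B\|^2$. On this range $\ln(1+t)\le t-ct^2$, so

$$P\ln(1+R_B)\le-c\|v_B\|^2. \tag{15}$$

On the same range $\ln(1+t)$ is $M^2$-Lipschitz, and it vanishes at 0. Let $\varepsilon_j$ be independent random signs. The symmetrization and contraction inequalities [8, Lemma 6.3 and Theorem 4.12] give, for any family of sets,

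$$\mathsf E\sup_B\big|(P_n-P)\ln(1+R_B)\big|^2\le16M^4\,\mathsf E\sup_B\Big|\frac1n\sum_j\varepsilon_jR_B(X_j,\Xi_j)\Big|^2 .$$

The last average equals $W_0(v_{B,0})+W_1(v_{B,1})$, where

$$W_\ell(\nu)=\frac1n\sum_j\varepsilon_j1_{\{\Xi_j=\ell\}}\frac{K\nu(X_j)}{g_\ell(X_j)} .$$

By c) and d), Proposition 3.3 applies. Combining (11), (4), (14), and the Cauchy–Schwarz inequality, we obtain for $r\ge\delta$

$$\mathsf E\sup_{B\in\mathcal A,\ \|v_B\|\le r}\big|(P_n-P)\ln(1+R_B)\big|^2\le Cr^2\,\frac{h^{1-k}}n\le Cr^2\delta^2. \tag{16}$$

Write $v_n=v_{\widehat\Omega_n}$, and suppose that $r/2<\|v_n\|\le r$ with $r/\delta$ sufficiently large. Since $1/n\le C\delta^2$, (1) and (15) imply that $(P_n-P)\ln(1+R_B)\ge cr^2$ at $B=\widehat\Omega_n$. By (16), this has probability at most $C\delta^2/r^2$. Summing over $r=2^iT\delta$, $i\ge1$, we get for all large $T$

$$\mathsf P(\|v_n\|>T\delta)\le C/T^2. \tag{17}$$

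Hence $\mathsf E\|v_n\|\le C\delta$, and (5) gives $\mathsf E\,\mu(\widehat\Omega_n\Delta A)\le Ch^s$. $\square$

For additive errors, c) and d) can be replaced by a one-sided condition if a quadratic criterion is used. Let $f(x,y)=\eta(x-y)$, where $\eta$ is bounded and $|\hat\eta|\ge c\langle\omega\rangle^{-\beta}$. Define the bounded continuous function $\Phi_\nu$ by $\hat\Phi_\nu=\langle\omega\rangle^{-2\beta}\hat\nu/\overline{\hat\eta}$, and put

$$\widetilde L_n(B)=\frac1n\sum_{j=1}^n\Big(2\Phi_{\mu_{B_{\Xi_j}}}(X_j)-\|\mu_{B_{\Xi_j}}\|^2\Big).$$

**Proposition 3.4.** *For such errors, Theorem 3.2 holds without c) and d) if $\widetilde L_n$ replaces $L_n$ in (1). The constant may depend on $\eta$.*

*Proof.* Let $(\cdot,\cdot)$ be the inner product of $H^{-\beta}$. Plancherel's identity gives $\int\Phi_\nu g_\ell\,dx=(\nu,\mu_{A_\ell})$ and $\|\Phi_\nu\|_{L^2}\le C\|\nu\|$. Since $g_\ell$ is bounded, Proposition 3.3 applies to

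$$W_\ell(\nu)=\frac2n\sum_j1_{\{\Xi_j=\ell\}}\big(\Phi_\nu(X_j)-(\nu,\mu_{A_\ell})\big).$$

With $\hat p_\ell$ the sample frequencies,

$$\widetilde L_n(B)-\widetilde L_n(A)=\sum_\ell\big(W_\ell(v_{B,\ell})-\hat p_\ell\|v_{B,\ell}\|^2\big).$$

Outside an event of exponentially small probability, $\hat p_\ell\ge p_\ell/2$ for both $\ell$. Then (9), (11), and (4) give $c\|v_n\|^2\le1/n+(\|v_n\|+\delta)\zeta$, where $\mathsf E\zeta^2\le C\delta^2$. So $\|v_n\|\le C(\delta+\zeta)$, and (5) completes the proof. $\square$

We turn to lower bounds. Use polar coordinates $(\rho,\theta)$ about the center of $\Omega$, and write

$$A(\phi)=\{\rho<\tfrac14+\phi(\theta)\},\qquad A^*=A(0).$$

From now on assume b)–e), that $\kappa<\mu(A^*)<1-\kappa$, and that $n$ is large. For a given $s\ge1$, take $h$ and $\delta$ as in (14), and put $\epsilon=\tau h^s$ with a small $\tau>0$. Constants do not depend on $\tau$ until it is fixed.

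Choose $N\asymp h^{1-k}$ disjoint caps of radius $h$ on the unit sphere. For a function $\phi_i$ supported in the $i$th cap, put

$$\nu_i=\big(1_{A(\epsilon\phi_i)}-1_{A(-\epsilon\phi_i)}\big)\mu .$$

The choice of $\phi_i$ below is in the spirit of the Hobby–Rice theorem [6].

**Proposition 3.5.** *There are smooth $\phi_i$, with $|\phi_i|\le1$ and derivatives of each order $j$ bounded by $C_jh^{-j}$, such that $\nu_i(\Omega)=0$ and, for all $\sigma\in\{-1,1\}^N$,*

$$|\nu_i|(\Omega)\asymp\epsilon h^{k-1},\qquad \|\nu_i\|^2\asymp\tau^2/n,\qquad \Big\|\sum_i\sigma_i\nu_i\Big\|\le C\tau\delta. \tag{18}$$

*Proof.* Let $d$ be the dimension of the space of polynomials on $\mathbb R^k$ of degree less than $m$. In the $i$th cap take smooth functions $\phi_{i,0},\dots,\phi_{i,d}$ with values in $[0,1]$, disjoint supports, and the stated derivative bounds, each equal to 1 on a cap of radius $ch$.

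Put $\phi_i=\sum_lt_l\phi_{i,l}$, where $t$ is a unit vector in $\mathbb R^{d+1}$. The $d$ moments of $\nu_i$ of degree less than $m$ are odd continuous functions of $t$. By the Borsuk–Ulam theorem, they all vanish for some $t$, which we fix.

Some coordinate satisfies $|t_l|\ge(d+1)^{-1/2}$, and this gives the first relation in (18). The measure $\nu_i$ has one sign over the support of $\phi_{i,l}$. Applying (3) to the single bump $\phi_{i,l}(\theta)\,\vartheta(8|\rho-\frac14|/h)$, we get

$$\|\nu_i\|^2\ge c\,\epsilon^2h^{2\beta+k-2}\asymp\tau^2/n .$$

For the upper bounds let $\nu=\sum_{i\in I}\sigma_i\nu_i$, where $I\subset\{1,\dots,N\}$. Each $\nu_i$ is supported in a ball of radius $Ch$, and these balls have bounded overlap.

If $2^jh>1$, each $U_\lambda$ of level $j$ meets boundedly many balls, and $\sum_{|\lambda|=j}|\int\psi_\lambda\,d\nu_i|\le C2^{jk/2}\epsilon h^{k-1}$.

If $2^jh\le1$, each $U_\lambda$ meets at most $C(2^jh)^{-k}$ balls, and each ball meets boundedly many $U_\lambda$. Taylor's formula and the vanishing moments give $|\int\psi_\lambda\,d\nu_i|\le C2^{jk/2}(2^jh)^m\epsilon h^{k-1}$.

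In both cases the Cauchy–Schwarz inequality yields

$$\sum_{|\lambda|=j}\nu_\lambda^2\le C|I|\,\epsilon^2h^{2k-2}\,2^{jk}\min(1,2^jh)^{2m-k}.$$

Multiplying by $2^{-2j\beta}$ and summing over $j$, we get $\|\nu\|^2\le C|I|\epsilon^2h^{2\beta+k-2}\le C|I|\tau^2/n$. Since $N/n\asymp\delta^2$, this proves (18). $\square$

Put $A^\sigma=A(\epsilon\sum_i\sigma_i\phi_i)$. All these sets have the same measure and belong to $\Upsilon$.

**Theorem 3.3.** *Let $\gamma\ge1$, and let $\Lambda$ exceed a constant depending on $k$ and $\gamma$. For every estimator $\widetilde\Omega_n$,*

$$\sup_{\Omega_0\in\mathcal S_\gamma^\circ}\mathsf E\,\mu(\widetilde\Omega_n\Delta\Omega_0)\ge c\,n^{-\gamma/(2\gamma+2\beta+k-2)}.$$

*Proof.* Take $s=\gamma$. Define $A^*$ by a smooth nonincreasing function of $\rho$ that equals $\frac14-\rho$ for $|\rho-\frac14|\le\frac18$ and is constant near $0$ and near infinity. To define $A^\sigma$, add $\epsilon\sum\sigma_i\phi_i(\theta)$ multiplied by a fixed cutoff in $\rho$ supported in that annulus. The added term has $C^\gamma$ norm at most $C\tau$. For small $\tau$, on every small cube near the sphere $\rho=\frac14$ one partial derivative of the sum stays away from zero. Fubini's theorem gives (2), and so $A^\sigma\in\mathcal S_\gamma^\circ$.

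Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. The corresponding class densities differ by $\pm K\nu_i/\mu(A^\sigma_\ell)$. Bound the Kullback–Leibler divergence of one observation by the $\chi^2$ divergence, and use c), d), and (18). The divergence between the two sample laws is then at most $Cn\|\nu_i\|^2\le C\tau^2$. Fix $\tau$ so small that their total variation distance is at most $\frac12$.

The sets $E_i=A(\epsilon\phi_i)\Delta A(-\epsilon\phi_i)$ are disjoint. The losses of any estimator on $E_i$ under $\sigma$ and $\sigma'$ add up to $\mu(E_i)$. As in Assouad's lemma, the risk averaged over $\sigma$ is therefore at least $\frac14\sum_i\mu(E_i)\ge cN\epsilon h^{k-1}\ge ch^\gamma$. $\square$

It remains to show that the threshold $\beta-\frac12$ belongs to the classifier and is not caused by the proof. We compare the global maximum of the likelihood with its values near the truth. This strategy is used for least squares in [2].

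**Theorem 3.4.** *Let $\mu$ be the Lebesgue measure and let $\Omega_0$ be the ball $A^*$. Every unrestricted classifier satisfies*

$$\mathsf E\,\mu(\widehat\Omega_n\Delta\Omega_0)\asymp n^{-(\beta-1/2)/(4\beta+k-3)} .$$

*Proof.* The upper bound is Theorem 3.2(i). For the lower bound take $s=\beta-\frac12$, so that $\delta=h^{2s}$ and $\epsilon^2=\tau^2\delta$.

*Step 1.* We show that there are $c_0,c_*>0$ such that, for large $n$,

$$\mathsf P\big(L_n(\widehat\Omega_n)-L_n(A)\ge c_*\delta^2\big)\ge c_0. \tag{19}$$

Write $v_{A^\sigma}=\bar v+\frac12\sum\sigma_i\nu_i$. The measure $\bar v$ has density $\frac12\operatorname{sgn}(\rho-\frac14)$ on the set $|\rho-\frac14|<\epsilon\sum|\phi_i(\theta)|$, and zero elsewhere. Pairing the points $\rho=\frac14\pm t$ gives $|\int F\,d\bar v|\le C\epsilon^2(\sup|F|+\sup|\nabla F|)$. Since $\beta>k/2+1$, the Sobolev embedding yields $\|\bar v\|\le C\tau^2\delta$. With (18), we conclude that

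$$PR_{A^\sigma}^2\le C\tau^2\delta^2,\qquad R_{A^\sigma}^2\le b_n:=C\epsilon^2 .$$

The inequality $e^x\le1+2x$ on $[0,1]$ and Markov's inequality give

$$\mathsf P\big(P_nR_{A^\sigma}^2>2PR_{A^\sigma}^2+b_nN/n\big)\le e^{-N}.$$

There are $2^N$ choices of $\sigma$. Hence $\max_\sigma P_nR_{A^\sigma}^2\le C\tau^2\delta^2$ with probability tending to one.

Since $\mu(A^\sigma)$ does not depend on $\sigma$, we can write $R_{A^\sigma}=\bar R+\sum\sigma_iR_i$, where

$$R_i(x,\ell)=\frac{(-1)^\ell K\nu_i(x)}{2\mu(A^\sigma_\ell)\,g_\ell(x)} .$$

All these functions are centered. The function $\bar R$ is the average of the $R_{A^\sigma}$, so $P_n\bar R=O_{\mathsf P}(\delta/\sqrt n)=o_{\mathsf P}(\delta^2)$.

Put $S_i=nP_nR_i$. By (18), $\mathsf ES_i^2\asymp\tau^2$. Since $|R_i|\le C\tau$, we also have $\mathsf ES_i^4\le C\tau^4$. Hölder's inequality gives $\mathsf E|S_i|\ge c\tau$. As $\mathsf E(\sum|S_i|)^2\le C\tau^2N^2$, the Paley–Zygmund inequality shows that $\sum|S_i|\ge c\tau N$ with probability at least some $2c_0>0$.

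Choose $\sigma_i$ to be the sign of $S_i$, and use $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$. With probability at least $2c_0-o(1)$,

$$\max_\sigma L_n(A^\sigma)-L_n(A)\ge\big(c\tau-C\tau^2-o(1)\big)\delta^2 .$$

Fix a small $\tau$. Since $1/n=o(\delta^2)$, (19) follows from (1).

*Step 2.* We show that such a gain in likelihood forces a large error. Since $\ln(1+t)\le t$,

$$L_n(B)-L_n(A)\le W_0(v_{B,0})+W_1(v_{B,1}),\qquad W_\ell(\nu)=(P_n-P)\big(1_{\{\Xi=\ell\}}K\nu/g_\ell\big).$$

By (17), fix $T$ such that $\|v_n\|\le T\delta$ outside an event of probability $c_0/4$. Apply (11) and (4) at the coarser scale $h'=2^ih$. When $\|v_n\|\le T\delta$, the term with $Y$ and the pure cubes contribute at most

$$CT\delta\,n^{-1/2}\Big(Y+\big(\textstyle\sum_QY_Q^2\big)^{1/2}\Big).$$

The mean of this variable is at most $CT2^{-i(k-1)/2}\delta^2$. Fix $i$ so large that it is at most $c_*\delta^2/4$ outside an event of probability $c_0/4$.

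For the mixed cubes we claim that, uniformly in $Q$ and $z>0$,

$$\mathsf E(Y_Q-z)_+^2\le Cz^{-2}+o(1),\qquad n\to\infty. \tag{20}$$

Indeed, for large $n$ all the cubes $U_\lambda$ in (12) lie in $\Omega$. Thus $W_\ell(\psi_\lambda)$ is the average of $n$ independent centered variables that are bounded by $C2^{-jk/2}$ and have variance at most $C2^{-2j\beta}$. It follows that

$$\mathsf EW_\ell(\psi_\lambda)^4\le C2^{-4j\beta}n^{-2}\big(1+2^{j(2\beta-k)}/n\big).$$

By Minkowski's inequality, the part of (12) with $2^{j(2\beta-k)}\le n$ has a bounded fourth moment. The remaining part has $L^2(\mathsf P)$ norm at most $C(h'n^{1/(2\beta-k)})^{k-\beta}$, which tends to zero by (14). This proves (20).

When $\|v_n\|\le T\delta$, (4) gives $\sum_{\mathrm{mixed}}a_Q(v_n)^2\le C_{T,i}\,\delta^2$. By (20), (14), and the Cauchy–Schwarz and Markov inequalities, we can fix $z$ so that, for large $n$ and outside one more event of probability $c_0/4$,

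$$n^{-1/2}\sum_{Q\ \mathrm{mixed}}a_Q(v_n)\,(Y_Q-z)_+\le c_*\delta^2/4 .$$

Subtract both bounds from the gain in (19). With probability at least $c_0/4$,

$$\frac{c_*\delta^2}2\le\frac z{\sqrt n}\sum_{Q\ \mathrm{mixed}}a_Q(v_n)\le\frac{z\,(h')^{\beta-k/2}}{\sqrt n}\,\mu(\widehat\Omega_n\Delta A).$$

Since $n^{-1/2}\asymp\delta h^{(k-1)/2}$, on this event $\mu(\widehat\Omega_n\Delta A)\ge c\,\delta h^{1/2-\beta}=ch^s$. $\square$

To summarize, Theorems 3.2 and 3.3 identify $n^{-\gamma/(2\gamma+2\beta+k-2)}$ as the minimax rate on $\mathcal S_\gamma^\circ$ for every $\gamma\ge1$. One and the same unrestricted classifier attains it for all $1\le\gamma<\beta-\frac12$. By Theorem 3.4, this fails for every $\gamma>\beta-\frac12$. At $\gamma=\beta-\frac12$, Theorem 3.2(i) with a smaller $\gamma$ shows that the classifier loses at most an arbitrarily small power of $n$. Its exact order at this value, and the case $\beta\le k$, remain open.
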